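# Information Geometrical Classification of the Families on Which Turbo Decoding Has a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Turbo decoding projects two component models onto the manifold of factorizable distributions, and any other exponential family can take the place of this manifold. We determine all the families on which the equilibrium is unique whatever the components are. They are built from two kinds of block: two independent finite variables, and an exchangeable pair whose weight matrix is nonnegative and positive semidefinite. The first kind is the known case of a single loop, and the second appears to be new. These are also exactly the families on which every equilibrium is stable. With three or more components, only the families given by a finite partition remain. The sample space is arbitrary.

## 1 Introduction

Ikeda, Tanaka and Amari [5] described turbo decoding as repeated $m$–projection onto an $e$–flat manifold $M_0$. They characterized its equilibrium by an equimarginal submanifold, recovered the stability condition of Richardson [10], and remarked that one block of the Hessian of their cost function is "most probably" positive definite. Their $M_0$ consists of the factorizable distributions, but the description makes sense for any exponential family. In this generality the algorithm is expectation propagation [7, 9].

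We ask for which $M_0$ the remark holds without exception, and for which $M_0$ the equilibrium is always unique, or always stable. Earlier studies fix the family and examine the graph or the components. For factorizable families, uniqueness is known for a single loop [17] and for $2\times2$ product codes [14]. The Hessian of the Bethe free energy is everywhere positive definite exactly when the graph has at most one cycle [16], and the complex equilibria on a given graph have recently been counted [15]. Gaussian components are treated in [12]. For expectation propagation, the conditions for uniqueness are described as unknown in [4]. We have found no classification of the families that guarantee uniqueness for arbitrary components.

The three questions have the same answer, which is an explicit list (Theorem 3). We first reduce them to one inequality: no distribution on an equimarginal submanifold may have more than twice the covariance of its projection. The main work is to solve this inequality (Theorem 2). It forces the sufficient statistic to take finitely many values, and it passes to the faces and vertex figures of their convex hull. This allows an induction on the dimension.

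## 2 Information Geometrical Framework

### 2.1 Turbo Decoding on an Exponential Family

On any measure space, consider a minimal exponential family with sufficient statistic $t(x)\in\mathbb R^n$,

$$M_0=\{p_0(x;\theta)=\exp(c_0(x)+\theta\cdot t(x)-\varphi_0(\theta))\mid\theta\in\Theta\}.$$

Here $\Theta\ni0$ is the interior of the domain of $\varphi_0$. Any member of $M_0$ can be made the origin by adding a linear function of $t$ to $c_0$. In a turbo code, the received information bits make this choice.

A *problem* on $M_0$ consists of an origin and $K\ge2$ bounded measurable functions $c_1,\dots,c_K$. Its component models are

$$p_r(x;\zeta)=\exp(c_0(x)+c_r(x)+\zeta\cdot t(x)-\varphi_r(\zeta)),\qquad \zeta\in\Theta .$$

For $r=0,\dots,K$, let $\eta_r=\partial\varphi_r$ and $G_r=\partial^2\varphi_r$ be the mean and the covariance of $t$.

The decoder keeps vectors $\xi_1,\dots,\xi_K$, with $\theta=\sum_r\xi_r$ and $\zeta_r=\theta-\xi_r$. Its $r$th step changes $\xi_r$ so that $p_0(x;\theta)$ becomes the $m$–projection of $p_r(x;\zeta_r)$. An *equilibrium* is a solution of

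$$\eta_r(\zeta_r)=\eta_0(\theta)\quad(r=1,\dots,K),\qquad \sum_r\zeta_r=(K-1)\theta .\tag{1}$$

Let $\varphi_r^*$ be the Legendre transform of $\varphi_r$. As in [9], put $\Phi=\sum_{r\ge1}\varphi_r^*-(K-1)\varphi_0^*$ on the open set $\bigcap_{r\ge0}\eta_r(\Theta)$. Then

$$\partial\Phi=\sum_{r\ge1}\zeta_r-(K-1)\theta,\qquad \partial^2\Phi=\sum_{r\ge1}G_r^{-1}-(K-1)G_0^{-1},\tag{2}$$

so the equilibria correspond one to one to the critical points of $\Phi$.

For $K=2$, the cost function of [5] is $\mathcal F=\varphi_0(\xi_1+\xi_2)-\varphi_1(\xi_2)-\varphi_2(\xi_1)$. The Jacobian of one decoding round at an equilibrium, and the Hessian of $\mathcal F$ at fixed $\xi_1-\xi_2$, are

$$\mathcal T=(G_0^{-1}G_1-I)(G_0^{-1}G_2-I),\qquad \partial_{\theta\theta}\mathcal F=G_0-\tfrac14(G_1+G_2).\tag{3}$$

We call the equilibrium *stable* if the spectral radius of $\mathcal T$ is less than one.

### 2.2 Covariances on the Equimarginal Submanifold

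Let $M(\theta)$ be the set of distributions $q$ such that $E_q[t]=\eta_0(\theta)$ and $\ln(q/p_0(\cdot\,;\theta))$ is bounded. We define the *variance ratio* $\kappa\in[1,\infty]$ of $M_0$ as the least constant such that

$$\mathrm{Cov}_q(t)\preceq\kappa\,G_0(\theta)\qquad\text{for all }\theta\in\Theta,\ q\in M(\theta).$$

For $N$ independent bits, $\kappa=N$. Indeed, the eigenvalues of a correlation matrix are at most $N$, and this value is approached when the bits are almost always equal.

Let $\mu_\theta$ be the law of $t$ under $p_0(x;\theta)$, and write $\mu=\mu_0$. Let $A$ be the support of $\mu$, and $P$ its convex hull.

**Lemma 1.** *If $\kappa<\infty$, then $A$ is compact, and*

$$E_q[\ell^2]\le\kappa\,E_{\mu_\theta}[\ell^2]\tag{4}$$

*for every affine function $\ell$ and every finitely supported distribution $q$ on $A$ with mean $\eta=\eta_0(\theta)$.*

*Proof.* Write $p=p_0(\cdot\,;\theta)$. Replace each atom $a$ of $q$ by $p$ conditioned on $|t-a|<1/k$, and call the result $q_k$. By minimality there is a bounded vector function $g$ with $E_p[g]=0$ and $E_p[g\,t^T]=I$. For fixed $\epsilon\in(0,1)$ and large $k$, the distribution

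$$(1-\epsilon)q_k+\bigl(\epsilon+(1-\epsilon)(\eta-E_{q_k}[t])\cdot g\bigr)p$$

belongs to $M(\theta)$, so it satisfies (4). Let $k\to\infty$ and then $\epsilon\to0$.

The set $P$ contains a closed ball of some radius $\delta>0$ around $\eta$. If $a\in A$ is at distance $R$ from $\eta$, some $q$ with mean $\eta$ gives $a$ mass at least $\delta/(\delta+R)$. By (4), $\delta R^2/(\delta+R)\le\kappa\operatorname{tr}G_0(\theta)$, which bounds $R$. $\square$

We use two standard facts [1, Chapter 9].

- If $A$ is compact, then $\Theta=\mathbb R^n$, and each $\eta_r$ is a diffeomorphism onto the interior of $P$.
- If $A$ is finite, the map $\eta_0(\theta)\mapsto\mu_\theta$ extends continuously to $P$. We write $\mu^\eta$ for the extension. On the relative interior of a face, it runs through the exponential family generated by the restriction of $\mu$ to that face.

A finite set with positive weights will be called a *configuration*. For the family it generates, $\kappa$ is exactly the least constant in (4). By continuity, (4) then holds for every $q$ on $A$, with $\mu^\eta$ in place of $\mu_\theta$. We call the configuration *admissible* if $\kappa\le2$. Thus **every face of an admissible configuration is admissible**.

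### 2.3 The Case of Pair Families

Let $W$ be a finite symmetric matrix with nonnegative entries. Draw a pair of indices, and record only how often each index occurs:

$$\Pr(i,j)\propto W_{ij}\,e^{\theta_i+\theta_j},\qquad t=e_i+e_j .$$

We call $M_0$ a *pair family*, and $(A,\mu)$ a *pair configuration*, if the laws of $t$ have this form up to an affine isomorphism, where $W$ is block diagonal with blocks of the following two kinds.

1. A *product block* is $\begin{pmatrix}0&uw^T\\ wu^T&0\end{pmatrix}$, where $u$ and $w$ are positive vectors with at least two entries each. It describes two independent variables. Its points are the vertices of a product of two simplices.
2. A *Gram block* is positive semidefinite and has a positive diagonal. Its points are the vertices of a simplex and the midpoints of some edges.

The affine hulls of different blocks are independent, so $P$ is the join of the polytopes of the blocks. When $W$ is diagonal, $A$ is affinely independent. We then call $M_0$ a *partition family*, because it only reweights the cells of a finite partition. On finite spaces these are the families that are both $e$–flat and $m$–flat [6, 8]. They have $\kappa=1$.

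**Lemma 2.** *Every pair family has $\kappa\le2$.*

*Proof.* If $q$ and $p=\mu_\theta$ have the same mean, they give each block the same mass and the same conditional mean. So it suffices to treat one block.

Write $\ell=f_i+f_j$. On a Gram block, $E_p[f_if_j]\ge0$. On a product block, move a constant from one variable to the other so that the two terms have equal means. Then again $E_p[f_if_j]\ge0$. Since $f_i^2+f_j^2$ is a linear function of $t$,

$$E_q[\ell^2]\le2E_q[f_i^2+f_j^2]=2E_p[f_i^2+f_j^2]\le2E_p[\ell^2].\qquad\square$$

## 3 The Families with a Unique Equilibrium

### 3.1 Equilibrium and Condition of Stability

**Theorem 1.** *Every problem on $M_0$ with $K$ components has at most one equilibrium if and only if $\kappa\le K/(K-1)$. For $K=2$, this is also equivalent to the stability of every equilibrium of every problem, and to $\partial_{\theta\theta}\mathcal F\succ0$ at all these equilibria.*

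*Proof.* Put $k=K/(K-1)$, and suppose $\kappa\le k$. By Lemma 1, the domain of $\Phi$ is the interior of $P$, which is convex. Take $p_r$ and $p_0$ with the same mean. Their logarithmic ratio is bounded, so $p_r+\epsilon(p_r-p_0)\in M(\theta)$ for small $\epsilon>0$. Hence $(1+\epsilon)G_r-\epsilon G_0\preceq kG_0$, and $G_r\prec kG_0$ because $k>1$. By (2), $\Phi$ is strictly convex.

For $K=2$, each factor of $\mathcal T$ is self-adjoint for the inner product $G_0$ and has its spectrum in $(-1,1)$. Thus $\mathcal T$ has norm less than one. Also $\partial_{\theta\theta}\mathcal F\succ0$ by (3).

Now suppose $\kappa>k$. Choose the origin and $q\in M(0)$ so that $G_0^{-1}\mathrm{Cov}_q(t)$ has an eigenvalue above $k$. For $0\le s\le1$, take

$$c_1=\dots=c_K=\ln\bigl(1-s+s\,q/p_0(\cdot\,;0)\bigr).$$

Then $\theta=\zeta_r=0$ solves (1), and $G_r=(1-s)G_0+s\,\mathrm{Cov}_q(t)$ there. Choose $s_1$ at which $G_0^{-1}G_r$ has an eigenvalue above $k$ and none equal to $k$. The Hessian (2) at $\eta_0(0)$ is positive definite for $s=0$. For $s=s_1$ it is nonsingular and has a negative direction. By the implicit function theorem, $\Phi$ is smooth in $(s,\eta)$ on $[0,s_1]$ times a closed ball around $\eta_0(0)$.

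We apply the homotopy invariance of critical groups [3, Chapter I]. It implies that, if the center of a closed ball is the only critical point of each member of a smooth path of functions, then its Morse index is the same for all members at which it is nondegenerate. Here the index changes, so some $s$ gives a second equilibrium.

Finally, for $K=2$ and $s=s_1$, (3) shows that $\mathcal T$ has an eigenvalue above one and that $\partial_{\theta\theta}\mathcal F$ has a negative direction. $\square$

**Lemma 3.** *If $A$ is finite, every problem has an equilibrium.*

*Proof.* The model $p_r$ induces weights $\mu e^{\gamma}$ on $A$, for some function $\gamma$. Along the path $\mu e^{s\gamma}$, the natural parameter with a fixed mean has velocity $-\mathrm{Cov}(t)^{-1}\mathrm{Cov}(t,\gamma)$. This is minus the slope of a weighted least squares fit of $\gamma$. By the Cauchy–Binet formula, such a fit is a convex combination of the affine functions that interpolate $\gamma$ at $n+1$ affinely independent points [2].

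Hence $\zeta_r-\theta$ is a bounded continuous function of $\theta$ when the means are matched. By Brouwer's theorem, $\partial\Phi=\theta+\sum_r(\zeta_r-\theta)$ has a zero. $\square$

### 3.2 Finiteness of the Support

We now solve the inequality $\kappa\le2$.

**Lemma 4.** *If $\kappa\le2$, then $P$ is a polytope, and each point of $A$ is the center of symmetry of a face of $P$. In particular, $A$ is finite.*

Vertices and $P$ itself count as faces.

*Proof.* Let $z$ be a boundary point of $P$ with a unique supporting hyperplane $\{y=0\}$. Such points are dense in the boundary [13, Section 2.2]. Normalize the affine function $y$ so that $0\le y\le1$ on $P$ and $y(a^+)=1$ for some $a^+\in A$.

For $0<s<1$, the point $(1-s)z+sa^+$ is interior, because a supporting hyperplane there would contain both $z$ and $a^+$. Let $\theta_s$ be its natural parameter. This point is the mean of a finitely supported $q$ with mass $s$ at $a^+$ and the rest on $\{y=0\}$. Since $E_q[y^2]=s=E_{\mu_{\theta_s}}[y]$, (4) gives

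$$E_{\mu_{\theta_s}}[\,y(2y-1)\,]\ge0.\tag{5}$$

As $s\to0$, we have $|\theta_s|\to\infty$. If $\theta_s/|\theta_s|\to u$ along a subsequence, the distributions concentrate where $u\cdot a$ is nearly maximal. So $u$ is the outer normal at $z$. Therefore

$$\mu_{\theta_s}\propto e^{-\tau_s(y+o(1))}\mu,\qquad\tau_s\to\infty,$$

where the $o(1)$ is uniform on $A$.

Suppose that $\mu(\delta\le y\le\frac12-\delta)>0$ for some $\delta>0$. Before normalization, the negative part of the integral in (5) is at least $e^{-\tau_s(1/2-\delta+o(1))}$. The positive part is at most $e^{-\tau_s(1/2-o(1))}$. This contradicts (5), so

$$y(A)\subset\{0\}\cup[\tfrac12,1].\tag{6}$$

If two such functions $y,y'$ differ by less than $\frac12$ on $A$, they have the same zeros in $A$. Then $y'(z)=0$, and $y'=y$. These functions thus form a bounded, separated subset of a finite dimensional space, and there are finitely many. Their hyperplanes cover the boundary. So $P$ is a polytope, and (6) holds for each facet.

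Let $a\in A$ lie in the relative interior of a face $F$, and let $b\in F$. For each facet, either $y$ vanishes on $F$, or $2y(a)\ge1\ge y(b)$. Hence $2a-b\in F$, and $F$ is symmetric about $a$. A face has at most one center. $\square$

**Lemma 5.** *No face of an admissible configuration is an affine image of the regular octahedron. A face that is a parallelogram contains only its four vertices from $A$, and they form a product block.*

*Proof.* Let the face be $\mathrm{conv}\{\pm e_1,\dots,\pm e_m\}$ in coordinates $z$, and let $p$ be the member of its family with mean zero. Taking $q$ uniform on $\pm e_i$ gives $1\le2E_p[z_i^2]$. Hence $m\le2E_p[|z|^2]\le2$. For $m=2$, equality forces $p$ to be uniform on the four vertices. $\square$

### 3.3 Perturbation Analysis at a Vertex

Let $(A,\mu)$ be admissible of dimension $n\ge1$, and put a vertex $v$ of $P$ at the origin. The linear functions $d$ with $d\ge1$ on $A\setminus\{0\}$ form a nonempty polyhedron that contains no line. Take a vertex $d$ of this polyhedron. Then

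$$L_v=\{a\in A\mid d(a)=1\}$$

spans $\mathbb R^n$. With the weights of $\mu$, it is a configuration of dimension $n-1$. For nonzero $z$ in the cone generated by $L_v$, let $\rho^z$ be $d(z)$ times the member of its extended family with mean $z/d(z)$.

We claim that

$$\sum_a\lambda_a\,\ell(a)^2\le\kappa\sum_{b\in L_v}\rho^z_b\,\ell(b)^2\tag{7}$$

for every linear $\ell$ and every measure $\lambda\ge0$ on $A\setminus\{0\}$ with $\sum_a\lambda_aa=z$.

First let $z$ be interior to the cone. Then $\rho^z_b=\mu(b)e^{\theta\cdot b}$ for some $\theta$. Writing $|\cdot|$ for total mass, put

$$p^\epsilon_a=\mu(a)e^{\theta\cdot a}\epsilon^{d(a)},\qquad q^\epsilon=p^\epsilon+\epsilon(\lambda-\rho^z)-\epsilon(|\lambda|-|\rho^z|)\delta_0 .$$

For small $\epsilon$, $q^\epsilon$ is nonnegative and has the same mass and first moment as $p^\epsilon$. Also $p^\epsilon$ is proportional to a member of the family. Apply (4), divide by $\epsilon$, and let $\epsilon\to0$. This gives (7). For a boundary point $z$, add a small mass to $\lambda$ at every point of $L_v$ and use continuity.

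**Lemma 6.** *The set $L_v$ generates the tangent cone of $P$ at $v$, so its convex hull is the vertex figure. It is admissible, and $1\le d\le\kappa\le2$ on $A\setminus\{v\}$.*

*Proof.* If the cone of $L_v$ were smaller, it would have a boundary point $z$ interior to the tangent cone. Then $z=\sum\lambda_aa$ with all $\lambda_a>0$, while some nonzero linear $\ell$ vanishes on the support of $\rho^z$. This contradicts (7).

Restricting $\lambda$ to $L_v$ in (7) gives admissibility. Taking $\lambda=\delta_a$ and $\ell=d$ gives $d(a)^2\le\kappa\,d(a)$. $\square$

**Lemma 7.** *Every two-dimensional face is a triangle or a parallelogram.*

*Proof.* Let the face have vertices $v_1,\dots,v_m$ in cyclic order, with $m\ge4$. At $v_1$, we have $d(v_2),d(v_m)\ge1$ and $d(v_3)\le2$. So the chord $v_2v_m$ crosses the diagonal $v_1v_3$ at least halfway from $v_1$. Likewise, the chord $v_2v_4$ crosses it at least halfway from $v_3$.

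If $m\ge5$, convexity puts the first crossing strictly nearer to $v_1$ than the second, which is a contradiction. If $m=4$, the argument shows that each diagonal bisects the other. $\square$

From now on we call a parallelogram a *square*.

### 3.4 Classification

We show by induction on the dimension that every admissible configuration is a pair configuration. A single point is a Gram block. Assume the claim in dimensions less than $n$.

The next three lemmas hold for any admissible configuration of dimension at most $n$, and hence also for its faces. By Lemma 6, each $L_v$ is a pair configuration. We use three elementary properties of its convex hull.

- Every two-dimensional face is a triangle, or a square contained in a product block.
- Any two points of a product block lie on a common square face.
- A vertex outside the product blocks is an apex: it misses exactly one facet, and that facet contains all the other vertices.

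**Lemma 8.** *Let $b$ belong to a product block $B$ of $L_v$. Then $b$ is a vertex of $P$ adjacent to $v$, the edge $vb$ contains no other point of $A$, and every two-dimensional face containing this edge is a triangle.*

*Proof.* Put $v=0$ and write $B=\{b_{ij}\}$, with $b=b_{22}$. The blocks span independent linear subspaces, so there is a linear function $D$ with

$$D(b_{ij})=1_{i\ne1}+1_{j\ne1},\qquad D=1\ \text{ on }L_v\setminus B .$$

For $a\in A\setminus\{0\}$, apply (7) with $\ell=D$ and $\lambda=\delta_{b_{11}}+\epsilon\delta_a$. The integral of $D$ against $\rho^z$ is $\epsilon D(a)$. On $B$, $\rho^z$ is a product measure of mass at least one. Its rows $i\ne1$ and its columns $j\ne1$ have mass $O(\epsilon)$, so the points with $D=2$ have mass $O(\epsilon^2)$. Elsewhere on $L_v$ we have $D^2=D$. Thus

$$\epsilon D(a)^2\le2\epsilon D(a)+O(\epsilon^2),$$

and $D\le2$ on $P$.

Since $D(b)=2$ and $d(b)=1$, the point $b$ is both the farthest and the nearest nonzero point of $A$ on its edge. Suppose that $0,b,b+c,c$ were a square face. The ray of $c$ is not that of $b_{11}$, because $b_{11}$ and $b_{22}$ are not adjacent in the vertex figure. So $D(c)>0$ and $D(b+c)>2$, a contradiction. $\square$

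**Lemma 9.** *Every square face of $\mathrm{conv}\,L_v$ is a face of $P$.*

*Proof.* Let the square be $b_1b_2b_3b_4$, and let $H$ be the corresponding three-dimensional face of $P$ at $v$. By Lemma 8, the facets of $H$ at $v$ are the triangles $vb_ib_{i+1}$. The vertex figure of $H$ at $b_i$ is a two-dimensional face of $\mathrm{conv}\,L_{b_i}$.

If this figure is a triangle for some $i$, the plane through $b_{i-1},b_i,b_{i+1}$ supports $H$. Then $H$ is the pyramid over the square, and we are done.

Otherwise all four figures are squares. By Lemma 8, their corners are the neighbors of $b_i$ in $H$. Three consecutive corners are $b_{i-1},v,b_{i+1}$, so the fourth is $v'=b_{i-1}+b_{i+1}-v$. This point does not depend on $i$. The octahedron with vertices $v,v',b_1,\dots,b_4$ lies in $H$ and has the same tangent cone as $H$ at each $b_i$. Each of its facets contains some $b_i$, so it equals $H$. Since $v+v'=b_1+b_3=b_2+b_4$, this contradicts Lemma 5. $\square$

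**Lemma 10.** *If all two-dimensional faces at $v$ are triangles, then $P$ is a pyramid with apex $v$.*

*Proof.* We may assume $\dim P\ge2$. Let $w$ be a neighbor of $v$, and consider the point of $L_w$ on the edge $wv$. If it were in a product block, it would be $v$ by Lemma 8, and $v$ would lie on a square face of $P$ by Lemma 9.

So this point is an apex of the vertex figure at $w$. Exactly one facet $F_w$ of $P$ contains $w$ but not $v$, and it contains all the other edges at $w$. If $vww'$ is a face, then $w'\in F_w$, and hence $F_{w'}=F_w$. The graph of the vertex figure at $v$ is connected. Thus one facet misses $v$ and contains all its neighbors, and this facet cuts $P$ out of the tangent cone at $v$. $\square$

Now let $(A,\mu)$ be admissible of dimension $n$.

**Case 1: some $L_v$ has a product block.** Choose $v$ and the block $B$ so that $\dim B$ is as large as possible. Whenever $B$ is a block of $L_u$, let $C_u$ be the face of $P$ at $u$ generated by the other blocks. It has dimension $n-\dim B-1$, and its affine hull is independent of that of $B$. The polytopes $P$ and $\mathrm{conv}(B\cup C_u)$ have the same tangent cone at $u$.

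Put $C=C_v$ and $J=\mathrm{conv}(B\cup C)\subset P$. We claim that $P=J$. If $C=\{v\}$, this follows from Lemmas 8 and 10.

Otherwise let $u$ be a neighbor of $v$ in $C$, and let $H$ be the face at $v$ generated by $B$ and the edge $vu$. Every two-dimensional face of $H$ at $v$ contains an edge $vb$ with $b\in B$, so it is a triangle. By Lemma 10, $H$ is a pyramid with apex $v$. Its base $\mathrm{conv}(B\cup\{u\})$ is therefore a face of $P$.

The edges from $u$ to $B$ thus give a face of $\mathrm{conv}\,L_u$ that is combinatorially equivalent to $\mathrm{conv}\,B$. Any two of its vertices lie on a quadrilateral face, so it lies in one product block. By maximality it is the whole block, and by Lemma 8 this block is $B$ itself. No edge of $C$ ends in $B$, so $C\subset C_u$. The dimensions agree, and $C_u=C$.

Repeating this step along the edges of $C$, we find that $B$ is a block of $L_u$ and $C_u=C$ for every vertex $u$ of $C$. Since $\dim C\ge1$, every facet of $J$ contains such a vertex, and there the tangent cones of $P$ and $J$ agree. This proves $P=J$.

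It remains to locate the points of $A$. Consider a centrally symmetric face that meets both $\mathrm{conv}\,B$ and $C$. Its two parts are the maximum and minimum sets of an affine function, so the symmetry exchanges them. They are then parallel as well as independent, and must be points. The face is an edge $ub$, whose midpoint is not in $A$ by Lemma 8.

By Lemma 4, $A$ is therefore the join of its restrictions to the proper faces $\mathrm{conv}\,B$ and $C$. Both are pair configurations by induction, and so is $A$.

**Case 2: no $L_v$ has a product block.** All vertex figures are simplices, so $P$ is simple. Simple polytopes with only triangles and quadrilaterals as two-dimensional faces are known to be combinatorial products of simplices (see [18]). We need the affine form, and prove it directly.

Take coordinates $z$ in which a vertex is $0$ and its neighbors are $e_1,\dots,e_n$. Write $i\sim j$ if $i=j$ or the face at $0$ spanned by $e_i,e_j$ is a triangle. The neighbors of $e_i$ are $0$, the other $e_j$ with $j\sim i$, and the $e_i+e_j$ with $j\not\sim i$. The facet at $e_i$ that misses $0$ gives

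$$\sum_{j\sim i}z_j\le1\quad\text{on }P.\tag{8}$$

If $j\sim i\sim k$ and $j\not\sim k$, the vertex $e_j+e_k$ violates (8). So $\sim$ is an equivalence relation.

Suppose that $i,j,k$ belong to three different classes, and restrict to the face they span. Consider the two-dimensional face through $e_i$, $e_i+e_j$ and $e_i+e_k$.

- If it is a square, then $e_i+e_j+e_k\in A$ has $d\ge3$, contrary to Lemma 6.
- If it is a triangle, apply (8) with base vertex $e_i$, where the coordinates are $1-z_i,z_j,z_k$. This gives $z_j+z_k\le1$, which $e_j+e_k$ violates.

Hence there are at most two classes.

With two classes, $z\ge0$ and (8) define a product of two simplices whose vertices all lie in $P$. So it equals $P$. Each centrally symmetric face lies in a square face. By Lemmas 4 and 5, $A$ consists of the vertices, and every $2\times2$ minor of the table of weights vanishes. This is a product block.

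With one class, $P$ is a simplex. Change coordinates so that its vertices are $2e_i$. By Lemma 4, any other point of $A$ is a midpoint $e_i+e_j$. Thus $\mu$ is the law of $e_i+e_j$ under a symmetric probability table $W$ with positive diagonal. Let $\pi_i=\sum_jW_{ij}$. The distribution $q=\sum_i\pi_i\delta_{2e_i}$ has the same mean as $\mu$, and (4) with $\ell=f_i+f_j$ gives

$$4\sum_i\pi_if_i^2\le4\sum_i\pi_if_i^2+4f^TWf .$$

So $W$ is positive semidefinite, and this is a Gram block. The induction is complete.

A pair configuration that is not affinely independent contains a square face, or an edge with its midpoint. At a vertex of either, the opposite vertex has $d\ge2$, so $\kappa\ge2$ by Lemma 6. Together with Lemmas 2 and 4, this gives the following theorem.

**Theorem 2.** *Partition families have $\kappa=1$. All other pair families have $\kappa=2$. Every other exponential family has $\kappa>2$.* $\square$

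### 3.5 Characterization of the Families

Combining Theorems 1 and 2 with Lemma 3, we obtain the main result.

**Theorem 3.** *For a minimal exponential family $M_0$ on any sample space, and $K=2$, the following are equivalent.*

1. *Every problem has exactly one equilibrium.*
2. *Every equilibrium of every problem is stable.*
3. *The matrix $\partial_{\theta\theta}\mathcal F$ is positive definite at every equilibrium of every problem.*
4. *$M_0$ is a pair family.*

*For each $K\ge3$, every problem has exactly one equilibrium if and only if $M_0$ is a partition family. In both cases, every family outside the list admits a problem with at least two equilibria.* $\square$

Two bits $x_1,x_2\in\{-1,+1\}$ with a fixed coupling $\beta$ illustrate the difference between the two kinds of block. The family proportional to $\exp(\beta x_1x_2+\theta_1x_1+\theta_2x_2)$ satisfies the four conditions only when $\beta=0$. The family proportional to $\exp(\beta x_1x_2+\theta(x_1+x_2))$ satisfies them exactly when $\beta\ge0$.

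**Corollary.** *A hierarchical log-linear model on finite variables, each with at least two values, is a pair family if and only if it has at most two maximal interaction sets.*

*Proof.* One maximal set gives a partition family. Two sets $U,V$ give one product block for each value of $x_{U\cap V}$.

For the converse, fix a value $\bar x$ and a maximal set $U$. The indicator of $x_U=\bar x_U$ is a nonnegative affine function of $t$. Any affine function vanishing on its zeros equals this indicator times a function of the remaining variables. That function is constant, since otherwise there would be an interaction on a set larger than $U$. So the indicator defines a facet, and $t(\bar x)$ misses a different facet for each maximal set.

In a pair configuration, every facet is given by the vanishing of a coordinate of $e_i+e_j$. Each point therefore misses at most two facets. $\square$

## 4 Discussion

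The covariances on the equimarginal submanifolds of [5] decide whether uniqueness and stability hold for all components, and Theorem 2 lists the families for which they are small enough. Product blocks recover the single loop [14, 17]. Gram blocks give a continuum of further families in every dimension. They are generally not factorizable, and their guarantee comes from positive semidefiniteness.

The classification resembles the pinching theorem of Ros [11] for Kähler submanifolds of projective space. That theorem also has a factor of two, and its list contains the Segre and Veronese varieties. These correspond to product blocks and to Gram blocks of rank one. The analogy suggested the form of the answer, but it is not used in the proof and does not predict the Gram blocks of higher rank.

Our conditions concern all bounded components. A family outside the list may still behave well for a restricted class of components, as in [12], or for typical received words. We have also not proved global convergence. On pair families with two components, $\Phi$ is strictly convex and its minimum is a stable equilibrium. Whether the undamped iteration always reaches it on a Gram block of higher rank remains open.
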